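# Tight Limits on Pure Equilibria in Cross-Layer Energy-Efficient Power Control with Adaptive Packet Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varma, Lasaulce, Hayel and Elayoubi introduced an energy-efficient power control game in which each transmitter has a finite buffer and a source that slows down when packets are lost. They state that a pure Nash equilibrium always exists. We show that this is false and find the best approximate statement that can replace it.

A rate law guarantees an equilibrium for all sigmoidal efficiency functions and all networks if and only if its inverse goodput is convex in the mean service time. Every law that fills a lossless link and backs off under loss fails this test, including the TCP square-root law.

There is always a profile at which no link can more than double its energy-efficiency by deviating. The factor 2 cannot be lowered, even for two links. For suitable fixed efficiency functions and rate laws, existence is NP-hard to decide at each factor in $(1,2)$, and the search problem is PPAD-hard at each factor of at least 2.

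The best factor becomes the golden ratio under two further assumptions: the efficiency function satisfies a monotonicity condition met by the two standard choices, and the network is symmetrizable (for instance reciprocal or single-receiver). A two-phase procedure using only individual SINR feedback attains it.

**Index Terms:** Approximate Nash equilibrium, congestion control, cross-layer, distributed power control, energy-efficiency.

## I. Introduction

In a dense wireless network, transmitters must choose their power levels with little coordination. A common design lets each link maximize its energy-efficiency (EE), the number of bits delivered per joule [2]. Such a design is useful only if the links have a point at which they can settle.

The existence of that point is usually derived from quasi-concavity of the payoffs, and convergence from Yates's theory of standard functions [7]. Equilibrium results are available with fixed power costs [3], with rate constraints and more general interference models [5], and with delay costs [6].

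In [1], Varma et al. add a finite buffer and a transport layer. Packets arrive either at a constant rate (CAR), a case pursued in [4], or at an adaptive rate (AAR) that depends on the packet loss. For AAR, [1] asserts that an equilibrium exists whenever the efficiency function is sigmoidal and the rate law has a twice differentiable, decreasing, convex inverse. Its authors also raise the question of exactly which rate laws are compatible with distributed power control. We know of no later work that answers this question or corrects the assertion.

Call a profile an $\alpha$-equilibrium if no link can multiply its EE by more than $\alpha$ by deviating. Our contributions are the following.

1. We characterize the rate laws that guarantee an exact equilibrium for all sigmoidal efficiency functions and all networks. No non-constant law that reaches full rate at zero loss is among them (Theorem 4.2 and Corollary 4.3).
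2. In the general model, a 2-equilibrium always exists, and 2 is optimal for every buffer size (Theorem 4.4).
3. For worst-case efficiency functions and rate laws, existence is NP-hard to decide for $1<\alpha<2$, and finding an $\alpha$-equilibrium is PPAD-hard for every constant $\alpha\ge2$ (Theorem 4.5).
4. For regular efficiency functions on symmetrizable networks, both defined in Sec. II, the optimal factor is $\varphi=(1+\sqrt5)/2$. The lower bound uses the textbook function $(1-e^{-x})^M$. For regular functions on arbitrary networks, a distributed iteration converges to a 2-equilibrium (Theorem 4.6).

Several ingredients come from earlier work. Best responses that switch off abruptly appear in priced power control [9]. Once a link has been made to act as a switch, our reductions follow the pattern used for public goods and threshold games [10], [11]. The convergence proofs use the logarithmic metric of [8] and Hopfield's energy function [12].

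Sec. II recalls the model and Sec. III studies the metric. Sec. IV contains the theorems and the algorithm, and Sec. V gives the extremal networks. Longer proofs are in the appendices.

## II. System model

Link $i\in\{1,\dots,N\}$ chooses a power $p_i\in[0,P]$. Its signal-to-interference-plus-noise ratio (SINR) is
$$\gamma_i=\frac{p_i}{I_i},\qquad I_i=n_i+\sum_{j\ne i}a_{ij}p_j. \tag{1}$$
Here $n_i=\sigma^2/g_{ii}$ and $a_{ij}=g_{ji}/g_{ii}$, where $g_{ji}$ is the gain from transmitter $j$ to receiver $i$. Any values $n_i>0$ and $a_{ij}\ge0$ can occur.

The network is **symmetrizable** if $w_ia_{ij}=w_ja_{ji}$ for some weights $w_i>0$. Reciprocal networks ($g_{ij}=g_{ji}$) qualify, with $w_i=g_{ii}$. So do networks with a common receiver, with $w_i=g_{ii}^2$.

A transmission succeeds with probability $s=f(\gamma_i)$. An **efficiency function** $f$ is continuous and strictly increasing, with $f(0)=0$ and $f(\infty)=1$. It is also sigmoidal: convex on $[0,\gamma_+]$ and concave on $[\gamma_+,\infty)$ for some $\gamma_+>0$.

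We call $f$ **regular** if $x(1-f(x))/f(x)$ is nonincreasing. This says that raising the power never increases the energy spent on failed attempts per delivered packet. Both examples in [1] are regular. For $f=e^{-c/x}$, and for $f=(1-e^{-x})^M$ with an integer $M\ge2$, the quantity equals, respectively,
$$x(e^{c/x}-1)\qquad\text{and}\qquad\frac{x}{e^x-1}\sum_{k=0}^{M-1}(1-e^{-x})^{-k}.$$

A **rate law** is a continuous nonincreasing function $g:[0,1]\to[0,1]$ that is positive on $[0,1)$. With a buffer of size $K\ge1$, the arrival probability $q$ and the loss probability $\Phi$ solve the equations of [1]:
$$q=g(\Phi),\qquad \Phi=(1-s)\frac{\omega^K}{S},\qquad \omega=\frac{q(1-s)}{(1-q)s},\qquad S=\sum_{k=0}^K\omega^k. \tag{2}$$
Values at $q=1$ are understood as limits. All links share $f$, $g$ and $K$. As in the AAR game of [1], there is no separate loss constraint.

*Remark 1.* The TCP law [13], capped at one packet per slot, is $g(\Phi)=\min\{1,\kappa/\sqrt\Phi\}$ with $0<\kappa<1$. Our quantitative lower bounds use a TCP-like source with a guaranteed minimum rate:
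$$g(\Phi)=q_0+(1-q_0)\frac{\kappa}{\sqrt{\Phi+\kappa^2}},\qquad q_0,\kappa\in(0,1). \tag{3}$$
Its inverse, $\kappa^2[(1-q_0)^2/(q-q_0)^2-1]$, is smooth, decreasing and convex. Thus (3) meets every assumption of [1].

## III. The energy-efficiency metric

### A. Construction

Let $T(s)=q(1-\Phi)$ be the goodput, $R$ the gross rate, and $b>0$ the fixed power consumption. The payoff of [1] is
$$\eta_i=\frac{R\,T(s)}{b+p_iT(s)/s}=\frac{R}{C(p_i,I_i)},\qquad C(p,I)=\frac{p}{f(p/I)}+\frac{b}{T(f(p/I))}, \tag{4}$$
with $\eta_i=0$ at $p_i=0$. The cost $C$ is the energy per delivered packet, and $C(p,I)\ge p$.

Put $V(I)=\min_{0<p\le P}C(p,I)$. A power $p$ is an **$\alpha$-response** to $I$ if $C(p,I)\le\alpha V(I)$. Let $m(I)$ be the largest best response to $I$, and define
$$\beta(I)=\sup_{0<J\le I}m(J).$$

### B. Properties

**Lemma 3.1.** *For $s\in(0,1)$, the system (2) has a unique solution. The function $T$ is continuous and strictly increasing, and*
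$$\frac Ts=1-\frac{1-q}{S},\qquad \frac1T=\frac1q+\Big(\frac1s-1\Big)\frac{\omega^K}{S-1+q}\le\frac1q+\frac1s. \tag{5}$$
*As $s\to0$, we have $\Phi\to1$ and $T/s\to1$.*

The proof is in Appendix A. It follows that the payoff is continuous in $(p,s)\in[0,P]\times[0,1)$, and that $V$ is continuous and nondecreasing.

**Lemma 3.2.** *For all $I>0$ and $\lambda\ge1$:*

- *(i) $m(I)\le\beta(I)\le V(I)$;*
- *(ii) $m(\lambda I)\le\lambda m(I)$ and $\beta(\lambda I)\le\lambda\beta(I)$;*
- *(iii) if $f$ is regular and $m(I)\le p\le P$, then $C(p,I)\le V(I)+p-m(I)$.*

*Proof.* (i) For $J\le I$ we have $m(J)\le V(J)\le V(I)$.

(ii) Let $x=m(I)/I$ and $x'=m(\lambda I)/(\lambda I)$, and suppose that $x'>x$. Both SINRs are then feasible at both interference levels. Put
$$\Delta=\frac{x'}{f(x')}-\frac{x}{f(x)},\qquad \Delta'=\frac b{T(f(x))}-\frac b{T(f(x'))}>0.$$
Since $m(I)$ is the largest minimizer, $I\Delta>\Delta'$. Optimality at $\lambda I$ gives $\lambda I\Delta\le\Delta'$, a contradiction. Taking suprema gives the claim for $\beta$.

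(iii) By regularity and Lemma 3.1, $C(p,I)-p$ is nonincreasing in $p$. ∎

The next lemma, proved in Appendix B, shows that the source (3) can make a link act as a switch. The link either pays about $I$ to keep its source fast, or lets the source fall to its minimum rate and pays about 1. The parameter $t$ controls the cost of intermediate powers.

**Lemma 3.3.** *Let $K\ge1$, $0<t\le1$, $B\ge1$ and $0<\varepsilon\le1/100$. There are a $C^\infty$ efficiency function $f$, a law (3), a cost $b>0$ and a power $p_0\in(0,\varepsilon]$ such that, for all $I\in[1/B,B]$:*

- *(S1) $C(p,I)\le(1+\varepsilon)p$ whenever $p\ge I$;*
- *(S2) $C(p_0,I)\le1+\varepsilon$;*
- *(S3) $C(p,I)\ge1-\varepsilon+I(p/I)^t$ whenever $0<p\le(1-\varepsilon)I$.*

*For $t=1$, one can take $f(x)=(1-e^{-\Gamma x})^M$ with any given integer $M\ge2$ and $\Gamma$ large.*

The scale $\Gamma$ can be absorbed into the direct gains. We always use this lemma with $P=1$. It then gives
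$$(1-\varepsilon)\min(I,1)\le V(I)\le(1+\varepsilon)\min(I,1). \tag{6}$$

Write $A=(1+\varepsilon)\alpha$. Call an $\alpha$-response with SINR $\gamma$ **high** if $\gamma>1-\varepsilon$, and **low** otherwise. Since $p\le C\le AI$ and $p\le1$, a high response satisfies
$$\gamma\le A,\qquad I<2. \tag{7}$$
By (S3), a low response satisfies
$$1-\varepsilon+I\gamma^t\le A\min(I,1), \tag{8}$$
and therefore
$$I\ge\frac{1-\varepsilon}{A},\qquad \gamma^t\le\frac{A-1+\varepsilon}{\max(I,1)}. \tag{9}$$
In particular, when $A\le2$, every $\alpha$-response to $I\in[1/B,1/3]$ is high.

## IV. Equilibrium analysis and distributed power control algorithm

### A. Equilibrium analysis

**Definition 4.1.** A power profile is an **$\alpha$-equilibrium** if each $p_i$ is an $\alpha$-response to $I_i$. A 1-equilibrium is a pure Nash equilibrium (NE).

Since payoffs are continuous, Kakutani's theorem applies to the convex hulls of the best-response sets. It gives a profile in which every $p_i$ lies between two best responses $p_i^-\le p_i^+$ to $I_i$. We call such a profile **bracketed**.

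Let $u=1/s$ be the mean number of attempts per packet, and put $D(u)=1/T(1/u)$.

**Theorem 4.2.** *For a rate law $g$ and a buffer size $K$, the following are equivalent.*

- *(a) An NE exists for every efficiency function, all $b$ and $P$, and every network.*
- *(b) The same holds for $C^\infty$ efficiency functions and two-link networks.*
- *(c) $D$ is convex on $(1,\infty)$.*

*Proof.* Clearly (a) implies (b). Appendix C shows that (b) implies (c).

Assume (c). For SINRs in $(0,\gamma_+]$, the ratio $f(x)/x$ is nondecreasing, so $C$ is strictly decreasing in $p$. On $[\gamma_+,\infty)$, the function $f$ has a convex inverse $\psi$, and
$$C=I\,u\,\psi(1/u)+bD(u).$$
The first term is a perspective of a convex function, so $C$ is convex in $u$. Each best-response set is therefore an interval, and a bracketed profile is an NE. ∎

**Corollary 4.3.** *Suppose $g(0)=1>g(1)$, as for TCP. For every $K$, there are a $C^\infty$ efficiency function, constants $b$ and $P$, and a two-link network with no NE.*

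*Proof.* As $u\to1$, we have $\Phi\le1-s\to0$ and $T\to1$, so $D(u)-u\to0$. For large $u$, the loss is close to 1, so $q<1$, and (5) gives $D(u)-u>0$. A convex function with these two properties grows at least linearly. But $D(u)-u=o(u)$ by Lemma 3.1. Hence (c) fails. ∎

Constant rate laws do satisfy (c), as Appendix C checks. The existence claim of [1] therefore stands for CAR without a loss constraint.

**Theorem 4.4.** *Every game of Sec. II has a 2-equilibrium. For every $K$ and $1\le\alpha<2$, some reciprocal two-link game with a law (3) and a $C^\infty$ efficiency function has no $\alpha$-equilibrium.*

*Proof.* The set $\{x>0:f(x)\ge cx\}$ is an interval for every $c$, because $f(x)/x$ is nondecreasing up to $\gamma_+$ and $f$ is concave afterwards. Hence the first term of $C$ in (4) is quasi-convex in $p$.

At a bracketed profile, this term is at most its larger value at $p_i^-$ and $p_i^+$, so it is at most $V(I_i)$. The second term is decreasing in $p$. It is at most its value at $p_i^-$, which is also at most $V(I_i)$. Thus $C(p_i,I_i)\le2V(I_i)$.

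For the lower bound, apply Proposition 5.1 with $t$ small. ∎

**Theorem 4.5.** *Fix $K$. Each statement below holds for some fixed $C^\infty$ efficiency function, law (3), $b$ and $P$, chosen according to the stated factors. The input is the network.*

- *(i) For $1<\alpha_1\le\alpha<2$, it is NP-hard to distinguish networks that have an $\alpha_1$-equilibrium from networks that have no $\alpha$-equilibrium.*
- *(ii) For any constant $\alpha\ge2$, finding an $\alpha$-equilibrium is PPAD-hard.*

The proof is in Appendix D. Unless PPAD has polynomial-time algorithms, the assumptions of [1] thus allow no efficient method, even a centralized one, to guarantee any constant factor.

### B. A distributed algorithm for regular efficiency functions

Each link can compute $I_i=p_i/\gamma_i$ from its own SINR feedback. The following procedure needs no other information about the network.

> **Algorithm 1.**
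>
> *Phase 1.* Start from positive powers. In each round, every link in turn sets $p_i\leftarrow\beta(I_i)$. Let $(h_1,\dots,h_N)$ be the limit.
>
> *Phase 2.* Start from $p_i=h_i$. While some link is not playing a $\varphi$-response, one such link moves to the other element of $\{h_i,\,h_i/\varphi\}$.

**Theorem 4.6.** *Let $f$ be regular, and let $g$ and $K$ be arbitrary.*

- *(i) On every network, Phase 1 converges geometrically to a 2-equilibrium.*
- *(ii) On every symmetrizable network, Phase 2 stops after finitely many moves at a $\varphi$-equilibrium.*

*The factor in (ii) is optimal. For all $K\ge1$, $M\ge2$ and $1\le\alpha<\varphi$, some reciprocal two-link game with $f(x)=(1-e^{-x})^M$ and a law (3) has no $\alpha$-equilibrium.*

*Proof.* (i) The function $\beta$ is nondecreasing, so Lemma 3.2(ii) shows that $\log\beta$ is 1-Lipschitz in $\log I$. Moreover,
$$\sum_j\frac{\partial\log I_i}{\partial\log p_j}=1-\frac{n_i}{I_i}\le\theta,\qquad \theta:=\max_i\Big(1-\frac{n_i}{I_i(P,\dots,P)}\Big)<1.$$
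The map $\mathbf p\mapsto(\beta(I_i))_i$ is therefore a $\theta$-contraction of $(0,P]^N$ in the complete metric $\max_i|\log(p_i/p_i')|$. Each round multiplies the distance to its fixed point $\mathbf h$ by at most $\theta$.

Write $\bar I_i=I_i(\mathbf h)$. Parts (i) and (iii) of Lemma 3.2 give
$$C(h_i,\bar I_i)\le V(\bar I_i)+h_i\le2V(\bar I_i).$$

(ii) Throughout Phase 2, $I_i$ stays in the window $W_i=[\bar I_i/\varphi,\bar I_i]$. We first prove the following.

*Claim. If $h_i$ is not a $\varphi$-response to some $I\in W_i$, then $h_i/\varphi$ is a $\varphi$-response to every $J\in[I,\bar I_i]$.*

Drop the index $i$. We have $m(I)\le\beta(\bar I)=h$. Since $\varphi-1=1/\varphi$, Lemma 3.2(iii) and the hypothesis give
$$h-m(I)>V(I)/\varphi. \tag{10}$$
As $V(I)\ge m(I)$, this yields $\varphi\,m(I)<h$. By Lemma 3.2(ii),
$$m(J)\le\varphi\,m(I)<h\qquad\text{for all }J\in[I,\bar I].$$
The supremum defining $h=\beta(\bar I)$ is therefore approached on $(0,I]$. Hence $h=\beta(I)\le V(I)$.

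Substituting this bound in (10) gives $m(I)<h-h/\varphi=h/\varphi^2$. For $J\in[I,\bar I]$ we conclude that
$$m(J)\le h/\varphi\le V(J)/\varphi.$$
Lemma 3.2(iii) now gives $C(h/\varphi,J)\le V(J)+V(J)/\varphi=\varphi V(J)$. This proves the claim.

Let $\tau_i$ be the infimum of the points of $W_i$ to which $h_i$ is not a $\varphi$-response. If there are none, link $i$ never moves, and we set $\tau_i=\bar I_i$. By the claim and continuity, a link lowers its power only when $I_i\ge\tau_i$, and raises it only when $I_i<\tau_i$.

Consider the function
$$\Psi(\mathbf p)=\sum_iw_i(n_i-\tau_i)p_i+\sum_{i<j}w_ia_{ij}p_ip_j.$$
By symmetrizability, a move $\Delta p_i$ changes $\Psi$ by $w_i(I_i-\tau_i)\Delta p_i$. No move increases $\Psi$, and every upward move strictly decreases it. A cycle would contain an upward move, so none of the $2^N$ profiles can recur. Phase 2 therefore stops, and it can stop only at a $\varphi$-equilibrium.

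Optimality follows from Proposition 5.1 with $t=1$, because $\alpha(\alpha-1)<1$ for $1\le\alpha<\varphi$. ∎

We add three comments.

1. If $m$ is nondecreasing, then $\beta=m$. Phase 1 is then the best-response algorithm of [1], and its limit is an exact NE.
2. No continuous rule $I\mapsto p$ improves on the factor 2 of Phase 1. Take Lemma 3.3 with $t=1$ and $B=4$. A continuous choice of $\alpha$-responses with $\alpha<2$ is high at $I=1/4$ and low at $I=2$. It has $\gamma=1-\varepsilon$ somewhere in between, which contradicts (9) for small $\varepsilon$.
3. Phase 2 is analyzed from the exact limit of Phase 1. We claim no polynomial bound on its number of moves.

## V. Extremal networks

### A. Two links

**Proposition 5.1.** *Let $1\le\alpha<2$ and $0<t\le1$ satisfy $\alpha(\alpha-1)^{1/t}<1$. For suitable $B$ and $\varepsilon$, the model of Lemma 3.3 has no $\alpha$-equilibrium on some reciprocal two-link network.*

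*Proof.* Choose $\lambda>1$ and $r<1$ with $\lambda\alpha(\alpha-1)^{1/t}<r$. Put $n=(1-r)/(24\lambda)$ and
$$I_1=4\lambda(n+p_2),\qquad I_2=(n+p_1)/4.$$
This network has $\sigma^2=n$ and $g_{12}=g_{21}=1$. Take $B$ so that $[1/B,B]$ contains all possible values of $I_1$ and $I_2$. Then take $\varepsilon$ so small that
$$A\le2,\qquad \lambda(1-\varepsilon)^2>1,\qquad \lambda A(A-1+\varepsilon)^{1/t}\le r.$$

Suppose that an $\alpha$-equilibrium exists. Link 2 is high, because $I_2<1/3$. Since
$$\lambda\gamma_1\gamma_2=\frac{p_1p_2}{(n+p_1)(n+p_2)}<1,$$
link 1 must be low. By (7) and (9), $\lambda\gamma_1\gamma_2\le r$. Therefore
$$I_1=4\lambda n+\lambda\gamma_2(n+\gamma_1I_1)\le6\lambda n+rI_1.$$
This gives $I_1\le1/4$, which forces link 1 to be high, a contradiction. ∎

*Remark 2.* The existence proof in [1, App. A] asserts that the adaptive arrival rate is concave in the SINR beyond $\gamma_+$. That step fails here for $t=1$ and large $\Gamma$. As Appendix B shows, the rate stays near $q_0$ up to SINR $1-\varepsilon$ and exceeds $1/3$ at SINR 1.

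### B. Symmetrizability cannot be dropped

**Proposition 5.2.** *For all $K\ge1$ and $M\ge2$, some six-link game with $f(x)=(1-e^{-x})^M$ and a law (3) has no $\varphi$-equilibrium.*

*Proof.* For each $k\in\mathbb Z/3\mathbb Z$, take a main link with power $x_k$ and a partner link with power $y_k$. Their interference levels are, respectively,
$$n+3.6\,y_k+0.15\,x_{k-1}\qquad\text{and}\qquad n+x_k/4.$$
Use Lemma 3.3 with $t=1$. Choose $n$ small, then $B$ large, then $\varepsilon$ small.

At a $\varphi$-equilibrium every partner is high, so $(1-\varepsilon)x_k/4\le y_k\le A(n+x_k/4)$. If main link $k$ is high, the lower bound on $y_k$ gives $x_k\ge1.4\,x_{k-1}$.

If main link $k$ is low, substitute the upper bound on $y_k$ in (8). Since $0.9\varphi^2<2.357$ and $0.15\varphi<0.243$, we obtain
$$x_k\le0.62,\qquad 0.999\le1.357\,x_k+0.243\,x_{k-1}.$$
Hence $x_{k-1}>0.62$, so link $k-1$ is high. Also $x_k\ge0.55$, because $x_{k-1}\le1$.

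At most one main link can therefore be low. If none is, then $x_k\ge1.4^3x_k$, which is impossible because $x_k>0$. If link $k$ is low, then $x_{k+2}\ge1.4^2\cdot0.55>1=P$. ∎

## VI. Conclusion

Under the assumptions of [1], adaptive arrivals can destroy the pure equilibrium, and the best general guarantee is a 2-equilibrium. For regular efficiency functions on symmetrizable networks, the best guarantee is the golden ratio.

These are worst-case statements. Our examples use extreme parameters or specially built efficiency functions. They do not show a failure in the setting simulated in [1], which combines the pure TCP law with $f(x)=e^{-c/x}$.

One constant remains undetermined. For regular efficiency functions on arbitrary networks, the factor 2 suffices and $\varphi$ does not, but we do not know the optimal value.

## Appendix A. Proof of Lemma 3.1

Let $L(s,q)=(1-s)\omega^K/S$. This function is continuous and nondecreasing in $q$, and it is strictly decreasing in $s$ when $q>0$. Thus $\Phi-L(s,g(\Phi))$ is strictly increasing in $\Phi$, negative at 0, and nonnegative at $1-s$. Its unique root is continuous and strictly decreasing in $s$. Hence $T=g(\Phi)(1-\Phi)$ is continuous and strictly increasing.

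From $q(1-s)=s(1-q)\omega$ we get
$$(q-s)S=s(1-q)(\omega^{K+1}-1)=q(1-s)\omega^K-s(1-q).$$
This rearranges to $T=s(S-1+q)/S$. The second identity in (5) follows from $1/T-1/q=\Phi/T$. The inequality follows from $S-1+q\ge\omega^K$.

As $s\to0$, the bound $g(\Phi)(1-\Phi)=T\le s$ forces $\Phi\to1$. Then $\omega^K/S\to1$, so $1/S\to0$ and $T/s\to1$. ∎

## Appendix B. Construction of the switch

### A. Smoothing

**Lemma B.1.** *Let $f_0:[0,\infty)\to[0,1]$ be continuous, concave and nondecreasing, with $f_0(0)=0$. There are $C^\infty$ efficiency functions $f_k$ converging to $f_0$ uniformly on bounded sets. If $f_0(\infty)=1$, they can be chosen with $f_k\le f_0$.*

*Proof.* Let $X_k\ge0$ have the distribution function
$$F_k(x)=f_0(x)+(1-f_0(\infty))(1-e^{-x/k}),$$
which is concave on $[0,\infty)$. Let $Y>0$ be independent of $X_k$, with density proportional to $e^{-y-1/y}$. This density is smooth and log-concave. Let $f_k$ be the distribution function of $X_k+Y/k$.

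A distribution is called unimodal if its distribution function is convex and then concave. Ibragimov's theorem [14] states that convolution with a log-concave density preserves unimodality. Hence $f_k$ is sigmoidal. It is also smooth and strictly increasing on $[0,\infty)$. Finally, concavity of $F_k$ gives
$$0\le F_k-f_k\le\mathbb E\,F_k(Y/k)\to0.\qquad∎$$

### B. Proof of Lemma 3.3

Put
$$x_0=\Big(\frac{\varepsilon}{4B}\Big)^{1/t},\qquad p_0=Bx_0,\qquad b=q_0=\frac{x_0}3.$$
Write $\nu=1-f(1)$ and $\mu=1-f(1-\varepsilon)$. We choose $f$ so that
$$f(x)\le x^{1-t}\ \text{ on }(0,1],\qquad f(x_0)\ge\tfrac12x_0^{1-t},\qquad \nu\le\varepsilon/4,$$
and so that $\nu/\mu$ is as small as needed below.

For $t<1$, such a function is obtained by applying Lemma B.1 to $f_0=\min(x^{1-t},1)$. For $t=1$, take $(1-e^{-\Gamma x})^M$ with $\Gamma$ large, for which $\nu/\mu\le Me^{-\varepsilon\Gamma}$. In both cases set $\kappa^2=\nu^{K+1}$.

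*(S1).* If $p\ge I$, then $s\ge1-\nu\ge1/2$. Suppose $q\le1/3$. Then $\omega\le\nu$, so $\Phi\le\kappa^2$, and (3) gives $q\ge1/\sqrt2$, a contradiction. Hence $q>1/3$ and $T\ge qs\ge1/6$. Since $p\ge1/B$,
$$C\le\frac p{1-\nu}+2x_0\le\Big(1+\frac\varepsilon2\Big)p+\frac{\varepsilon}{2B}\le(1+\varepsilon)p.$$

*(S2).* At power $p_0$ the SINR is at least $x_0$, so $s\ge x_0^{1-t}/2$. By (5) and $q\ge q_0=b$,
$$C\le1+\frac{p_0+b}{s}\le1+4Bx_0^t=1+\varepsilon.$$

*(S3).* If $p\le(1-\varepsilon)I$, then $1-s\ge\mu$ and $\omega\ge q_0\mu$. Hence $\Phi\ge q_0^K\mu^{K+1}/(K+1)$, and
$$T\le q\le q_0+\sqrt{(K+1)\,q_0^{-K}(\nu/\mu)^{K+1}}\le\frac{q_0}{1-\varepsilon}$$
once $\nu/\mu$ is small enough. The second term of $C$ is therefore at least $1-\varepsilon$. The first is at least $I(p/I)^t$, because $f(x)\le x^{1-t}$. ∎

## Appendix C. The convexity criterion

### A. Necessity

Suppose that $D$ is not convex. By continuity, there are $1<u_1<u_2$ such that $D$ lies strictly above its chord on $(u_1,u_2)$. Choose $0<\delta<\min(1/4,u_1/u_2)$.

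Let $f_0$ be piecewise linear through $(0,0)$, $(\delta,1/u_2)$ and $(1,1/u_1)$, and constant afterwards. This function is concave. Take $P=1$, and define $b>0$ by
$$b\,[D(u_2)-D(u_1)]=u_1-\delta u_2.$$

With $f_0$ in place of $f$, the cost at SINR $x$ is $Ix/f_0(x)+bD(1/f_0(x))$. It is strictly decreasing on $(0,\delta]$ and strictly increasing on $[1,\infty)$. On $[\delta,1]$, the ratio $x/f_0(x)$ is affine in $u=1/f_0(x)$. The cost there lies strictly above its chord in $u$, so no interior point is optimal.

The cost at $x=1$ minus the cost at $x=\delta$ is $(I-1)(u_1-\delta u_2)$. Thus, for $I\le4$, a best response is either $p=I$ with $I\le1$, or $p=\delta I$ with $I\ge1$.

Consider the network
$$I_1=\tfrac14+2p_2,\qquad I_2=\tfrac18+\tfrac12p_1.$$
Since $I_2<1$, an NE must have $p_2=I_2$, and hence $I_1=\frac12+p_1$. This rules out $p_1=I_1$. The other choice, $p_1=\delta I_1$, gives $I_1=1/(2-2\delta)<1$ and is ruled out too. So there is no NE.

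Now take $f_k\to f_0$ from Lemma B.1. The SINRs in this network are bounded, so the payoffs converge uniformly. If every $f_k$ admitted an NE, a limit point of these equilibria would be an NE for $f_0$. Hence (b) fails. ∎

### B. Constant rates

If $q=1$, then $D(u)=u$. If $q<1$ is constant, then $\omega$ is affine in $u$, and (5) reads
$$D=\frac1q+\frac{1-q}{q}\,\frac{\omega}{Q(1/\omega)},\qquad Q(z)=1+z+\dots+z^{K-1}+qz^K.$$
By the perspective property, it suffices to show that $1/Q$ is convex for $z>0$, that is, $2Q'^2-QQ''\ge0$.

Write $Q=\sum c_iz^i$. The coefficient of $z^{\ell-2}$ in $2Q'^2-QQ''$ is
$$\sum_{i=0}^{\ell}c_ic_{\ell-i}\Big[3i(\ell-i)-\binom\ell2\Big].$$
The terms in square brackets sum to zero. Both they and the products $c_ic_{\ell-i}$ are nondecreasing in $\min(i,\ell-i)$. By Chebyshev's sum inequality, every coefficient is nonnegative. ∎

## Appendix D. Proof of Theorem 4.5

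### A. NP-hardness below 2

A *kernel* of a loopless digraph is a vertex set $Z$ such that a vertex belongs to $Z$ exactly when none of its out-neighbors does. Deciding whether a kernel exists is NP-complete even when all out-degrees are at most 2 [15].

Given such a digraph, create one link per vertex, with
$$I_i=\tfrac14+8\sum_{j:\,i\to j}p_j.$$
Use Lemma 3.3 with $B=17$. Choose $t$ so that $272(\alpha/2)^{1/t}<1/12$. Choose $\varepsilon$ so small that
$$A-1+\varepsilon\le\alpha/2,\qquad \frac{(1+\varepsilon)(1+64\varepsilon)}{1-\varepsilon}\le\alpha_1.$$

Consider an $\alpha$-equilibrium. A high link has $p>(1-\varepsilon)/4$. By (9), a low link has $p\le17(\alpha/2)^{1/t}$. A link with a high out-neighbor thus has $I>2$ and is low. A link with no high out-neighbor has $I<1/3$ and is high. The high links therefore form a kernel.

Conversely, let $Z$ be a kernel. Assign power $1/4+16\varepsilon$ on $Z$ and $p_0$ elsewhere. Links in $Z$ have $1/4\le I_i\le p_i$, and all other links have $I_i\ge2$. By (S1), (S2) and (6), this profile is an $\alpha_1$-equilibrium. ∎

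### B. PPAD-hardness from 2 onward

We reduce from Pure-Circuit, which is PPAD-complete [11, Thm. 2.1]. Each node of an instance is the output of exactly one gate, and the three nodes of a gate are distinct. The task is to assign values in $\{0,1,\bot\}$ so that all gates are satisfied.

- A NOR gate must output 1 if both inputs are 0, and must output 0 if either input is 1.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

Increasing $\alpha$ only makes the search easier, so assume that $\alpha$ is an integer. Put
$$n=\frac1{8\alpha},\qquad G=64\alpha^2,\qquad B=2G^2,\qquad \varepsilon=\frac1{100}.$$
Use Lemma 3.3 with $1/t$ an integer so large that $\zeta:=B2^{-1/t}\le n/G^2$.

Read a power as 1 if it is at least $n/2$, as 0 if it is at most $\zeta$, and as $\bot$ otherwise. By (7) and (9), an $\alpha$-response to $I\in[n,2n]$ reads 1, and an $\alpha$-response to $I\in[4\alpha,B]$ reads 0.

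Create one link per node. For a NOR gate with inputs $u,v$ and output $w$, set
$$I_w=n+G(p_u+p_v).$$
Since $2G\zeta\le n$ and $Gn/2=4\alpha$, every $\alpha$-equilibrium satisfies this gate.

For a PURIFY gate with input $u$ and outputs $v,w$, add two links $v',w'$ and set
$$I_{v'}=n+Gp_u,\qquad I_{w'}=n+G^2p_u,\qquad I_v=n+Gp_{v'},\qquad I_w=n+Gp_{w'}.$$
If $u$ reads 0 or 1, both $v'$ and $w'$ read its negation, so both outputs copy $u$. For an arbitrary $p_u$, there are two cases.

- If $Gp_u\le n$, then $v'$ reads 1 and $v$ reads 0.
- If $Gp_u>n$, then $I_{w'}>8\alpha$, so $w'$ reads 0 and $w$ reads 1.

Every $\alpha$-equilibrium thus yields a solution of the Pure-Circuit instance. ∎
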